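\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathrsfs,amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{Assump}{Assumption}[section]
\newtheorem{exa}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Cl}{\mathscr{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{\Large\bf Optimal control of quantum systems in fermion fields:\\
a maximum principle with a parity-twisted second-order adjoint}
\author{Claude}
\date{Autonomous unpublished manuscript}
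\maketitle

\begin{abstract}
We prove a Pontryagin-type maximum principle for equations driven by fermion Brownian motion in $L^p(\Cl)$, $2\le p<\infty$, with controlled noise, an arbitrary control domain and finitely many terminal constraints. The coefficients are Lipschitz and twice continuously differentiable in the state, possibly with a loss of integrability. No operator-valued backward equation is assumed to be solvable. For $p>4$ the result covers nonlinear systems built from the functional calculus of Fourier transforms of measures with finite second moment. For these systems the second-order term is given by an adjoint process twisted by the parity automorphism, and, when there are no constraints, the maximum condition is equivalent to first-order stationarity under all bounded spike variations on measurable sets. The untwisted inequality stated by Wang and Wang is shown to fail in an example satisfying their hypotheses.
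\end{abstract}

\section{Introduction}

Fix $T>0$. Let $\mathcal F$ be the antisymmetric Fock space over $L^2(0,T)$, with vacuum $\Omega$ and creation operators $\mathsf c(f)$. The fields $\Psi(f):=\mathsf c(f)+\mathsf c(\bar f)^*$ satisfy
\begin{equation}\label{CAR}
\Psi(f_1)\Psi(f_2)+\Psi(f_2)\Psi(f_1)=2\int_0^Tf_1f_2\,dt .
\end{equation}
They generate a von Neumann algebra $\Cl$, on which the vacuum state $m$ is a faithful normal trace. Let $\Cl_t$ be generated by the fields with $f$ supported in $[0,t]$, and write $L^p:=L^p(\Cl,m)$ and $L^p_t:=L^p(\Cl_t,m)$. The parity automorphism $\Upsilon$ is determined by $\Upsilon\Psi(f)=-\Psi(f)$, and $W(t):=\Psi(\chi_{[0,t]})$ is the fermion Brownian motion. Stochastic calculus for fermions was developed by Barnett, Streater and Wilde \cite{BSW} and by Applebaum and Hudson \cite{AH}. Its $L^p$-theory is due to Pisier and Xu \cite{PX}.

Let $2\le p<\infty$, let $U$ be any subset of $L^p$, and put $U_t:=U\cap L^p_t$. Denote by $\UU$ the set of bounded Borel maps $u:[0,T]\to U$ with $u(t)\in U_t$ for all $t$. For $u\in\UU$ and a fixed $x_0\in L^p_0$, the state $x=x^u$ solves the quantum stochastic differential equation
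\begin{equation}\label{state}
dx=D(t,x,u)\,dt+F(t,x,u)\,dW+dW\,G(t,x,u),\qquad x(0)=x_0,
\end{equation}
and the cost is
\[
\JJ(u):=\int_0^TL(t,x^u(t),u(t))\,dt+h(x^u(T)).
\]
Since $dW\,a=\Upsilon(a)\,dW$ for adapted $a$, the noise term equals $\sigma\,dW$ with $\sigma:=F+\Upsilon G$. Let $g=(g_1,\dots,g_N):L^p\to\mathbb R^N$, and let $S\subset\mathbb R^N$ be closed and convex. The case $N=0$ means that there is no constraint.

\medskip\noindent\textbf{Problem (QOC).} Minimize $\JJ(u)$ over all $u\in\UU$ with $g(x^u(T))\in S$.
\medskip

For classical diffusions with controlled noise and a nonconvex control domain, the maximum principle is due to Peng \cite{Peng}. It was extended to evolution equations by Du and Meng \cite{DM}, Fuhrman, Hu and Tessitore \cite{FHT}, and L\"u and Zhang \cite{LZ}. A maximum principle in free probability was given by Schl\"uchtermann and Wibmer \cite{SW}.

The closest work is that of Wang and Wang. In \cite[Theorem 3.3]{WW1} they consider $N=0$ and coefficients of class $C^2$ from $L^p$ to $L^p$. Assuming that an operator-valued backward equation has a solution $(P,Q)$, they state the necessary condition
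\begin{equation}\label{old}
\delta\HH(t,v)+\tfrac12P(t)[\delta\sigma(t,v)]\le0 .
\end{equation}
Here $\HH$ is the Hamiltonian, $\delta$ denotes the change caused by replacing the optimal control value by $v$, and $P(t)[a]$ is the quadratic form of $P(t)$. In \cite{WW2} they solve the backward equation for $p=2$ in the relaxed transposition sense. Linear quadratic problems are studied in \cite{WWZ}. These papers leave the backward equation unsolved for $p>2$. Moreover, their differentiability hypothesis excludes a coefficient as simple as $\sin(\re x)$, where $\re x:=(x+x^*)/2$.

We remove both restrictions and allow terminal constraints. In doing so we find that the second-order term in \eqref{old} must be changed.
\begin{enumerate}
\item Under Assumption \ref{A}, which contains the hypotheses of \cite{WW1} for every $p\ge2$, the maximum principle holds with $P(t)[a]$ replaced by
\begin{equation}\label{gamma}
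\limsup_{\eps\downarrow0}P(t+\eps)[a\gamma_{t,\eps}],\qquad
\gamma_{t,\eps}:=\frac{W(t+\eps)-W(t)}{\sqrt\eps}
\end{equation}
(Theorem \ref{MP}). The form $P$ is given by an explicit formula.
\item If the derivatives of the data admit \emph{twists} (Definition \ref{deftwist}), then \eqref{gamma} equals $P^\sharp(t)[a]$, where $P^\sharp$ is the second-order adjoint of a different linear equation (Theorem \ref{twist}).
\item For $p>4$, both results apply to the systems of functional calculus type of Definition \ref{deffc}. For these we compute the first variation of the cost uniformly over all bounded changes of the control on measurable sets. When $N=0$, the twisted maximum condition is therefore necessary and sufficient for first-order stationarity (Theorem \ref{complete}).
\end{enumerate}
Inequality \eqref{old} is recovered whenever $P^\sharp=P$. In general it is false, even when the backward equation of \cite{WW1} has a constant solution (Example \ref{ex1}). Without twists, the upper limit in \eqref{gamma} need not be a limit (Example \ref{ex3}).

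Three ideas carry the proofs.
\begin{itemize}
\item A short spike moves the state in the direction $\delta\sigma\,\gamma_{t,\eps}$. In Peng's setting the corresponding random factor commutes with all coefficients. Here it does not, and it has to be carried through the linearized equation and the Hessians.
\item Conjugation by $\gamma_{t,\eps}$ converges to $\Upsilon$, also on elements that depend on the noise near and after time $t$. This is a nonadapted form of the It\^o rule $dW\,b\,dW=\Upsilon(b)\,dt$; see \cite{AH}, and \cite{DS} for its $q$-deformed analogue.
\item For a variation on a set $E$, we condition the coefficients of the linearized problem on the noise outside $E$. For systems of functional calculus type this makes the second variation exactly diagonal in time.
\end{itemize}
The remaining tools are known. Defining $P$ through the linearized flow follows \cite{DM,FHT}, transposition solutions come from \cite{LZ}, and constraints are treated by Ekeland's principle \cite{Ek} as in \cite{Peng,YZ}. Operator functions are differentiated by the Fourier--Duhamel method, see \cite{ACDS}.

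Section 2 collects facts on linear equations, and Section 3 proves the general maximum principle. Section 4 introduces the twisted adjoint, Section 5 treats functional calculus, and Section 6 contains the examples.

\section{Preliminaries}

All spaces, operators and derivatives are taken over $\mathbb R$. The duality is $\langle a,b\rangle:=\re m(a^*b)$, and $k'$ is the exponent conjugate to $k$. For a bilinear form $M$ we write $M[y]:=M(y,y)$, and $\|M\|$ is its norm with respect to $\|\cdot\|_p$. A process $w$ is adapted if $w(t)\in L^k_t$ for all $t$, and the subscript $\mathbb A$ marks spaces of adapted processes. The inequalities of Pisier and Xu \cite{PX} give, for $2\le k<\infty$,
\begin{equation}\label{BG}
\Big\|\int_t^sw\,dW\Big\|_k\le C_k\Big(\int_t^s\|w(\tau)\|_k^2\,d\tau\Big)^{1/2},\qquad w\in L^2_{\mathbb A}(0,T;L^k);
\end{equation}
see also \cite[Lemma 2.1]{WW1}.

For a Borel set $I\subset[0,T]$, let $\Cl(I)$ be generated by the fields $\Psi(f)$ with $f=0$ outside $I$. The trace-preserving conditional expectation $\EE_I$ onto $\Cl(I)$ is a contraction on every $L^k$. Under the unitary map $L^2\ni y\mapsto y\Omega\in\mathcal F$, it is the second quantization of multiplication by $\chi_I$. The maps $\EE_I$ commute with each other, with $\Upsilon$ and with the involution.

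\begin{lem}\label{basic}
Let $2\le k<\infty$, $t<T$, $y\in L^k$ and $w\in L^2_{\mathbb A}(0,T;L^k)$. The operator $\gamma=\gamma_{t,\eps}$ is a self-adjoint unitary, and:
\begin{enumerate}
\item[(a)] $\gamma y\gamma\to\Upsilon y$ in $L^k$ and $m(y\gamma)\to0$ as $\eps\downarrow0$;
\item[(b)] $\big(\int_{t+\eps}^sw\,dW\big)\gamma=-\int_{t+\eps}^sw\gamma\,dW$ for $s\ge t+\eps$;
\item[(c)] $\EE_I\int_0^sw\,dW=\int_0^s\chi_I\,(\EE_Iw)\,dW$;
\item[(d)] $\EE_{E^c}y\to y$ in $L^k$ as $|E|\to0$.
\end{enumerate}
\end{lem}
\begin{proof}
We have $\gamma=\Psi(e)$, where the real unit vectors $e=\eps^{-1/2}\chi_{[t,t+\eps]}$ tend weakly to $0$. By \eqref{CAR}, $\gamma^2=1$, and $\gamma\Psi(f)\gamma=-\Psi(f)+2(\int ef)\gamma$ tends to $-\Psi(f)$ in norm. Conjugation by $\gamma$ is an isometric automorphism, and polynomials in the fields are dense in $L^k$. This proves the first claim in (a). The second follows from $m(y\gamma)=(y^*\Omega,e)_{\mathcal F}$.

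By \eqref{BG} it suffices to prove (b) and (c) for $w=a\chi_{(t_1,t_2]}$ with $a\in\Cl_{t_1}$. Increments of $W$ after $t+\eps$ anticommute with $\gamma$, which gives (b). If $f$ is supported in $[t_1,T]$, then $a\Psi(f)\Omega$ is the exterior product of $a\Omega$ and $f$. Hence $\EE_I(a\Psi(f))=(\EE_Ia)\Psi(\chi_If)$, which gives (c). Finally, $\Psi(\chi_{E^c}f)\to\Psi(f)$ in norm, so (d) holds for polynomials in the fields, and then for all $y$.
\end{proof}

From now on we fix exponents such that
\[
\text{either}\quad 2\le q=r=p<\infty\qquad\text{or}\qquad 2\le q\le r<p<\infty .
\]
In both cases there is $\theta\in(0,1]$ with
\begin{equation}\label{interp}
\|y\|_r\le\|y\|_q^\theta\|y\|_p^{1-\theta}.
\end{equation}

\begin{defn}
\emph{Linear data} $(A,B,M,M_T)$ consist of the following.
\begin{enumerate}
\item[(i)] Strongly measurable families of operators $A(s),B(s)$, uniformly bounded on $L^q$ and on $L^p$, which leave $L^q_s$ invariant.
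\item[(ii)] Bilinear forms $M(s),M_T$ on $L^p$, not necessarily symmetric, with $M(\cdot)(y,z)$ measurable,
\[
|M(s)(y,z)|\le\kappa(s)\|y\|_r\|z\|_r\ \text{ for some }\kappa\in L^1(0,T),\qquad |M_T(y,z)|\le C\|y\|_r\|z\|_r .
\]
\end{enumerate}
\end{defn}

Let $k\in\{q,p\}$, $a\in L^k_t$ and $b,w\in L^2_{\mathbb A}(0,T;L^k)$. By \eqref{BG}, Picard iteration and Gronwall's inequality, the equation
\begin{equation}\label{lin}
dz=(Az+b)\,ds+(Bz+w)\,dW,\qquad z(t)=a,
\end{equation}
has a unique solution in $C_{\mathbb A}([t,T];L^k)$, and
\begin{equation}\label{linest}
\sup_s\|z(s)\|_k\le C\Big\{\|a\|_k+\int_t^T\|b\|_k\,ds+\Big(\int_t^T\|w\|_k^2\,ds\Big)^{1/2}\Big\}.
\end{equation}
Let $y^{t,a}$ be the solution for $b=w=0$, and let $z^w$ be the solution for $t=0$, $a=0$, $b=0$. Put
\[
\Gamma_t(y,z):=M_T(y(T),z(T))+\int_t^TM(s)(y(s),z(s))\,ds,
\]
\begin{equation}\label{defP}
P(t)(a,a'):=\Gamma_t(y^{t,a},y^{t,a'}),\qquad \QQ(w,w'):=\Gamma_0(z^w,z^{w'}).
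\end{equation}
The forms $P(t)$ on $L^p_t$ are bounded uniformly in $t$, and $\QQ$ is a bounded form on $L^2_{\mathbb A}(0,T;L^p)$. For $p=2$, $P$ is the real form of the first component of the relaxed transposition solution in \cite{WW2}, as one sees by setting the inhomogeneous terms in \cite[(1.7)]{WW2} equal to zero.

\begin{lem}\label{local}
Let $w$ be measurable, adapted and bounded in $L^p$, and let $t<T$ be a right Lebesgue point of $w$. Then
\[
\QQ[\chi_{[t,t+\eps]}w]=\eps P(t+\eps)[w(t)\gamma_{t,\eps}]+o(\eps).
\]
\end{lem}
\begin{proof}
The solution $z$ with input $\chi_{[t,t+\eps]}w$ vanishes on $[0,t]$ and is $O(\sqrt\eps)$ in $L^p$. By \eqref{lin} and \eqref{BG}, $z(t+\eps)=\sqrt\eps\,w(t)\gamma_{t,\eps}+o(\sqrt\eps)$ in $L^p$. The left side of the claim equals $P(t+\eps)[z(t+\eps)]+\int_t^{t+\eps}M[z]\,ds$, and the integral is $o(\eps)$.
\end{proof}

\begin{lem}\label{stab}
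Let $(A_n,B_n,M_n,M_{T,n})$ be linear data with $A_n,B_n$ bounded on $L^q$ and $L^p$ uniformly in $n$. Suppose that
\[
\int_0^T\Big(\|A_n-A\|_{\mathcal L(L^p;L^q)}^2+\|B_n-B\|_{\mathcal L(L^p;L^q)}^2+\|M_n-M\|\Big)ds+\|M_{T,n}-M_T\|\to0 .
\]
Then $\sup_t\|P_n(t)-P(t)\|\to0$, and $\QQ_n\to\QQ$ in norm.
\end{lem}
\begin{proof}
Let $y_n$ and $y$ solve \eqref{lin} with coefficients $(A_n,B_n)$ and $(A,B)$, with $b=0$ and with the same $t,a,w$, where $\|a\|_p\le1$ and $\int\|w\|_p^2\le1$. Then $y_n-y$ solves the equation with coefficients $(A_n,B_n)$, initial value $0$ and inputs $(A_n-A)y$, $(B_n-B)y$. By \eqref{linest} it tends to $0$ in $L^q$ and is bounded in $L^p$. By \eqref{interp} it tends to $0$ in $L^r$, uniformly in time and in $t,a,w$. For two such pairs,
\[
\Gamma^n_t(y_n,y_n')-\Gamma_t(y,y')=(\Gamma^n_t-\Gamma_t)(y_n,y_n')+\Gamma_t(y_n-y,y_n')+\Gamma_t(y,y_n'-y'),
\]
and each term tends to $0$ uniformly.
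\end{proof}

\section{The Pontryagin-type Maximum Principle}

In the following assumption $\varphi$ stands for $D,F,G$, and $\ell$ stands for $L,h,g_1,\dots,g_N$.

\begin{Assump}\label{A}
The maps $\varphi:[0,T]\times L^p\times U\to L^p$ and the real functions $\ell$ are Borel. The constants below are uniform for $t\in[0,T]$ and $u$ in bounded sets. In (A2) and (A3) they need only be uniform for $x$ in bounded sets.
\begin{description}
\item[(A1)] $\varphi(t,x,u)\in L^p_t$ for $(x,u)\in L^p_t\times U_t$, $\|\varphi(t,0,u)\|_p\le C$, and
$\|\varphi(t,x,u)-\varphi(t,x',u)\|_p\le C\|x-x'\|_p$.
\item[(A2)] $\varphi(t,\cdot,u)$ is of class $C^2$ as a map from $L^p$ to $L^q$, and
\[
\|\varphi_xy\|_q\le C\|y\|_q,\qquad\|\varphi_xy\|_p\le C\|y\|_p,\qquad\|\varphi_{xx}(y,z)\|_q\le C\|y\|_r\|z\|_r .
\]
\item[(A3)] $\ell$ is of class $C^2$ in $x\in L^p$, $|\ell|+\|\ell_x\|_{q'}\le C$, and $|\ell_{xx}(y,z)|\le C\|y\|_r\|z\|_r$.
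\item[(A4)] $\ell_x$ and $\varphi_x^*\eta$, for each $\eta\in L^{q'}$, are continuous functions of $x\in L^p$ with values in $L^{q'}$.
\end{description}
\end{Assump}

For $q=r=p$, (A4) is automatic. This case contains \cite[Assumption 3.1]{WW1}, where we understand the coefficients to be Borel and the bound on $\varphi_{xx}$ to hold in $L^p$, as it is used there.

Let $\UU_R$ be the set of $u\in\UU$ with $\sup_t\|u(t)\|_p\le R$, and put $d(u,u'):=|\{t:u(t)\ne u'(t)\}|$. After controls that agree a.e.\ are identified, $(\UU_R,d)$ is complete. Indeed, a sequence with summable successive distances is eventually constant at almost every $t$.

\begin{lem}\label{wp}
Under Assumption \ref{A}, equation \eqref{state} has a unique solution $x^u\in C_{\mathbb A}([0,T];L^p)$ for each $u\in\UU$. For $u,u'\in\UU_R$,
\[
\sup_t\|x^u(t)\|_p\le C_R,\qquad\sup_t\|x^u(t)-x^{u'}(t)\|_p\le C_R\,d(u,u')^{1/2}.
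\]
In particular $\JJ(u)$ and $g(x^u(T))$ are continuous on $(\UU_R,d)$.
\end{lem}
\begin{proof}
Existence, uniqueness and the first bound follow from (A1) and \eqref{BG} by Picard iteration. The coefficients are therefore bounded along all these states, and
\[
\|x^u(t)-x^{u'}(t)\|_p^2\le C\int_0^t\|x^u-x^{u'}\|_p^2\,ds+C\,d(u,u').
\]
Gronwall's inequality and (A3) complete the proof.
\end{proof}

Fix a reference control $\bar u\in\UU$, not necessarily optimal, and let $\bar x$ be its state. For $\lambda=(\lambda_0,\dots,\lambda_N)\in\mathbb R^{1+N}$ put
\[
h^\lambda:=\lambda_0h+\sum_{i=1}^N\lambda_ig_i,\qquad
\JJ^\lambda(u):=\lambda_0\JJ(u)+\sum_{i=1}^N\lambda_ig_i(x^u(T)).
\]
Derivatives written without arguments are evaluated along $(\bar x,\bar u)$, and we set $A:=D_x$, $B:=\sigma_x$.

\begin{lem}\label{first}
Under Assumption \ref{A} there are unique $\phi,\Phi\in L^2_{\mathbb A}(0,T;L^{q'})$ such that, for all $b,w\in L^2_{\mathbb A}(0,T;L^q)$, the solution of \eqref{lin} with $z(0)=0$ satisfies
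\begin{equation}\label{dual}
\langle h^\lambda_x,z(T)\rangle+\lambda_0\int_0^T\langle L_x,z\rangle\,dt=-\int_0^T\big(\langle\phi,b\rangle+\langle\Phi,w\rangle\big)dt .
\end{equation}
\end{lem}
\begin{proof}
By \eqref{linest}, the left side is a bounded linear functional of $(b,w)$. The dual of $L^2(0,T;L^q)$ is $L^2(0,T;L^{q'})$. Applying $\EE_{[0,t]}$ at each time $t$ shows that the same duality holds for the adapted subspaces.
\end{proof}

Identity \eqref{dual} is the transposition form of the first-order adjoint equation of \cite{WW1},
\[
d\phi=-(A^*\phi+B^*\Phi-\lambda_0L_x)\,dt+\Phi\,dW,\qquad\phi(T)=-h^\lambda_x,
\]
in which adjoints and gradients at time $t$ are taken on $L^q_t$. We shall use only \eqref{dual}. We choose versions of $(\phi,\Phi)$ that are linear in $\lambda$ at every $t$, and define
\[
\HH(t,x,v):=\langle\phi(t),D(t,x,v)\rangle+\langle\Phi(t),\sigma(t,x,v)\rangle-\lambda_0L(t,x,v).
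\]
The linear data of $(\bar u,\lambda)$ are
\begin{equation}\label{data}
A=D_x,\qquad B=\sigma_x,\qquad M=\HH_{xx},\qquad M_T=-h^\lambda_{xx},
\end{equation}
with $\kappa=C(1+\|\phi\|_{q'}+\|\Phi\|_{q'})\in L^2(0,T)$. Let $P$ and $\QQ$ be the associated forms \eqref{defP}. For $\psi=D,\sigma,L,\HH$ write $\delta\psi(t,v):=\psi(t,\bar x(t),v)-\psi(t,\bar x(t),\bar u(t))$. For $t<T$ and $v\in U_t$ put
\begin{equation}\label{Lambda}
\Lambda^\lambda(t,v):=\delta\HH(t,v)+\frac12\limsup_{\eps\downarrow0}P(t+\eps)[\delta\sigma(t,v)\gamma_{t,\eps}].
\end{equation}
Both $\delta\HH$ and $P$ are linear in $\lambda$, so $\Lambda^\lambda(t,v)$ is continuous in $\lambda$.

We call $t<T$ \emph{regular for $(\bar u,u)$} if it is a right Lebesgue point of $\delta\sigma(\cdot,u(\cdot))$ and, for every $\lambda$, of $\delta\HH(\cdot,u(\cdot))$.

\begin{thm}\label{expansion}
Let Assumption \ref{A} hold, and let $\bar u\in\UU_R$. Uniformly for $u\in\UU_R$, as $d(u,\bar u)\to0$,
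\begin{equation}\label{exp}
\JJ^\lambda(u)-\JJ^\lambda(\bar u)=-\int_0^T\delta\HH(s,u(s))\,ds-\frac12\QQ[\delta\sigma(\cdot,u(\cdot))]+o(d(u,\bar u)).
\end{equation}
If $t$ is regular for $(\bar u,u)$, and $u^\eps$ equals $u$ on $[t,t+\eps]$ and $\bar u$ elsewhere, then
\begin{equation}\label{spike}
\JJ^\lambda(u^\eps)-\JJ^\lambda(\bar u)=O(\eps),\qquad
\liminf_{\eps\downarrow0}\frac{\JJ^\lambda(u^\eps)-\JJ^\lambda(\bar u)}\eps=-\Lambda^\lambda(t,u(t)).
\end{equation}
\end{thm}
\begin{proof}
Put $E:=\{u\ne\bar u\}$, $\rho:=|E|$ and $\xi:=x^u-\bar x$. Then $\sup_s\|\xi(s)\|_p\le C\sqrt\rho$. For $\psi=D,\sigma,L,\HH$ let
\[
R_\psi(s):=\psi(s,x^u(s),u(s))-\psi(s,\bar x(s),\bar u(s))-\psi_x\xi(s),
\]
and define $R_h$ from $h^\lambda$ in the same way. The process $\xi$ solves \eqref{lin} with inputs $R_D,R_\sigma$ and $\xi(0)=0$. Hence \eqref{dual} gives the exact identity
\begin{equation}\label{exact}
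\JJ^\lambda(u)-\JJ^\lambda(\bar u)=R_h-\int_0^TR_\HH(s)\,ds .
\end{equation}

By Taylor's formula, $R_h=-\frac12M_T[\xi(T)]+o(\rho)$. For $s\notin E$,
\[
\big|R_\HH(s)-\tfrac12M(s)[\xi(s)]\big|\le C\rho\sup_{\|y\|_p\le C\sqrt\rho}\|\HH_{xx}(s,\bar x(s)+y,\bar u(s))-M(s)\| .
\]
The supremum is at most $C\kappa(s)$ and tends to $0$ with $\rho$. So the integral of the right side is $o(\rho)$. For $s\in E$,
\[
\big|R_\HH(s)-\delta\HH(s,u(s))-\tfrac12M(s)[\xi(s)]\big|\le C\kappa(s)\sqrt\rho ,
\]
and $\sqrt\rho\int_E\kappa\le\rho\,(\int_E\kappa^2)^{1/2}=o(\rho)$. Thus the right side of \eqref{exact} is $-\int\delta\HH\,ds-\frac12\Gamma_0[\xi]+o(\rho)$.

Let $w:=\delta\sigma(\cdot,u(\cdot))$, which is bounded and vanishes outside $E$. By (A1) and (A2),
\[
\|R_D\|_q\le C(\rho+\chi_E),\qquad\|R_\sigma-w\|_q\le C(\rho+\sqrt\rho\,\chi_E).
\]
By \eqref{linest}, $\xi-z^w$ is $O(\rho)$ in $L^q$, while $\xi$ and $z^w$ are $O(\sqrt\rho)$ in $L^p$. By \eqref{interp}, $\xi-z^w$ is $o(\sqrt\rho)$ in $L^r$. Therefore $\Gamma_0[\xi]=\QQ[w]+o(\rho)$. All these estimates are uniform in $u$, which proves \eqref{exp}.

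Finally, apply \eqref{exp} to $u^\eps$ and use Lemma \ref{local}. This gives \eqref{spike}.
\end{proof}

\begin{lem}\label{reg}
Let Assumption \ref{A} hold. For $\bar u,u\in\UU$, almost every $t$ is regular for $(\bar u,u)$. If $D,F,G,L$ are continuous in the control variable, there is a null set, depending only on $\bar u$, outside which $t$ is regular for $(\bar u,u)$ for every $u\in\UU$ that is constant on $[t,T]$.
\end{lem}
\begin{proof}
By linearity it suffices to let $\lambda$ run through a basis. The first claim is then Lebesgue's differentiation theorem.

For the second, let $\psi$ be $\delta\sigma$ or $\delta\HH$. Enumerate the open balls $V_j$ of $U$ with rational radii and with centers $v_j$ in a countable dense set. The functions $\omega_j(s):=\sup_{v\in V_j}\|\psi(s,v)-\psi(s,v_j)\|$ are measurable, by continuity in $v$, and integrable. Let $t$ be a Lebesgue point of all $\omega_j$ and all $\psi(\cdot,v_j)$. For $v\in V_j$,
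\[
\limsup_{\eps\downarrow0}\frac1\eps\int_t^{t+\eps}\|\psi(s,v)-\psi(t,v)\|\,ds\le2\omega_j(t).
\]
The right side tends to $0$ as $V_j$ shrinks to $v$.
\end{proof}

\begin{thm}\label{MP}
Let Assumption \ref{A} hold, and let $\bar u$ solve Problem (QOC). Then there is $\lambda\in\mathbb R^{1+N}$ with
\begin{equation}\label{trans}
|\lambda|=1,\qquad\lambda_0\ge0,\qquad\sum_{i=1}^N\lambda_i\big(s_i-g_i(\bar x(T))\big)\le0\quad\text{for all }(s_1,\dots,s_N)\in S,
\end{equation}
such that, for every $u\in\UU$,
\begin{equation}\label{max}
\Lambda^\lambda(t,u(t))\le0\qquad\text{for a.e. }t .
\end{equation}
If $D,F,G,L$ are continuous in the control variable, then for almost every $t$ we have $\Lambda^\lambda(t,v)\le0$ for all $v\in U_t$. If $N=0$, then $\lambda=1$.
\end{thm}
\begin{proof}
\textbf{Step 1.} Fix an integer $R$ with $\bar u\in\UU_R$. On $\UU_R$ define
\[
\mathbf J(u):=(\JJ(u),g(x^u(T))),\quad S_n:=(-\infty,\JJ(\bar u)-4^{-n}]\times S,\quad\Theta_n(u):=\operatorname{dist}(\mathbf J(u),S_n).
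\]
The function $\Theta_n$ is continuous, it is positive because $\bar u$ is optimal, and $\Theta_n(\bar u)=4^{-n}$. Ekeland's principle \cite{Ek} yields $u_n\in\UU_R$ with
\[
d(u_n,\bar u)\le2^{-n},\qquad\Theta_n(u)\ge\Theta_n(u_n)-2^{-n}d(u,u_n)\quad\text{for all }u\in\UU_R .
\]
The distance to the closed convex set $S_n$ is differentiable at $\mathbf J(u_n)\notin S_n$. Its gradient $\lambda^n$ is a unit vector, and $\lambda^n\cdot(\mathbf s-\mathbf J(u_n))\le0$ for all $\mathbf s\in S_n$. Along a subsequence $\lambda^n\to\lambda^{(R)}$. Since $\mathbf J(u_n)\to\mathbf J(\bar u)$, the limit satisfies \eqref{trans}.

We mark objects built on the reference control $u_n$ by the subscript $n$. Let $u\in\UU_R$, let $t$ be regular for $(u_n,u)$, and let $u_n^\eps$ be the corresponding spike. By \eqref{spike}, $\mathbf J(u_n^\eps)-\mathbf J(u_n)=O(\eps)$. Hence
\[
-2^{-n}\eps\le\Theta_n(u_n^\eps)-\Theta_n(u_n)=\JJ^{\lambda^n}(u_n^\eps)-\JJ^{\lambda^n}(u_n)+o(\eps),
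\]
and \eqref{spike} gives
\begin{equation}\label{approx}
\Lambda_n^{\lambda^n}(t,u(t))\le2^{-n}.
\end{equation}

\textbf{Step 2.} We have $x_n\to\bar x$ uniformly in $L^p$. By the Borel--Cantelli lemma, for almost every $t$ we have $u_n(t)=\bar u(t)$ for all large $n$. Fix any $\lambda$. Given $b,w\in L^2_{\mathbb A}(0,T;L^q)$, let $z_n$ solve \eqref{lin} with coefficients $A_n,B_n$ and $z_n(0)=0$. It also solves \eqref{lin} with coefficients $A,B$ and inputs $b+(A_n-A)z_n$, $w+(B_n-B)z_n$. Subtracting the two identities \eqref{dual}, we get
\begin{align*}
&\int_0^T\big(\langle\phi_n-\phi,b\rangle+\langle\Phi_n-\Phi,w\rangle\big)dt
=-\langle h^\lambda_{x,n}-h^\lambda_x,z_n(T)\rangle\\
&\qquad+\int_0^T\big\langle(A_n-A)^*\phi+(B_n-B)^*\Phi-\lambda_0(L_{x,n}-L_x),\,z_n\big\rangle dt .
\end{align*}
By (A4), \eqref{linest} and dominated convergence, the right side tends to $0$ uniformly for $(b,w)$ in the unit ball. Thus $(\phi_n,\Phi_n)\to(\phi,\Phi)$ in $L^2(0,T;L^{q'})$. Together with (A2), (A3) and dominated convergence, this verifies the hypothesis of Lemma \ref{stab}. So $\sup_t\|P_n(t)-P(t)\|\to0$.

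Apply this to a basis of multipliers, and pass to a subsequence along which the first-order adjoints converge a.e. Recall that right multiplication by $\gamma_{t,\eps}$ is an isometry of $L^p$. We obtain a null set $Z_R$ such that
\[
\sup_{|\lambda|=1}|\Lambda_n^\lambda(t,v)-\Lambda^\lambda(t,v)|\to0\qquad\text{for all }t\notin Z_R,\ v\in U_t .
\]
By \eqref{approx}, $\Lambda^{\lambda^{(R)}}(t,u(t))\le0$ whenever $u\in\UU_R$, $t\notin Z_R$, and $t$ is regular for all the pairs $(u_n,u)$.

\textbf{Step 3.} Let $\lambda$ be a limit point of $\lambda^{(R)}$ as $R\to\infty$. It satisfies \eqref{trans}. Only countably many reference controls and null sets have been used. Lemma \ref{reg} and the continuity of $\Lambda^\lambda$ in $\lambda$ therefore give \eqref{max}. For the assertion about all $v\in U_t$, take $u=\bar u$ on $[0,t)$ and $u=v$ on $[t,T]$, and use the second part of Lemma \ref{reg}.
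\end{proof}

\begin{rem}
In \cite{WW1}, $N=0$, $U$ is a subspace, and the controls are continuous. Our conclusions hold in that class as well, with $u$ continuous in \eqref{max}. Indeed, the spike $u^\eps$ is a $d$-limit of continuous controls $\bar u+\theta_j(u-\bar u)$, with cutoff functions $0\le\theta_j\le1$ supported in $(t,t+\eps)$. So $\JJ(u^\eps)\ge\JJ(\bar u)$ by Lemma \ref{wp}, and \eqref{spike} and Lemma \ref{reg} apply.
\end{rem}

\section{The Twisted Second-order Adjoint}

We now compute the upper limit in \eqref{Lambda}.

\begin{defn}\label{deftwist}
A bounded operator $K$ on $L^p$, or a bounded bilinear form $M$ on $L^p$, \emph{admits a twist} if the limit
\[
K^\sharp y:=\lim_{\eps\downarrow0}K(y\gamma_{t,\eps})\gamma_{t,\eps}\ \text{ in }L^p,\qquad\text{respectively}\qquad
M^\sharp(y,z):=\lim_{\eps\downarrow0}M(y\gamma_{t,\eps},z\gamma_{t,\eps}),
\]
exists for all $y,z\in L^p$ and $t\in[0,T)$, and does not depend on $t$. Linear data admit twists if $M_T$ does, and $A(s),B(s),M(s)$ do for almost every $s$.
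\end{defn}

Twisting does not increase norms on $L^p$, and it preserves measurability in $s$. Taking $t=0$ shows that $A^\sharp(s)$ and $B^\sharp(s)$ leave $L^p_s$ invariant for $s>0$. Hence, for $a\in L^p_t$, the \emph{twisted variational equation}
\begin{equation}\label{tweq}
dy=A^\sharp y\,ds-(B^\sharp y)\,dW,\qquad y(t)=a,
\end{equation}
has a unique solution in $C_{\mathbb A}([t,T];L^p)$. If $y,y'$ are the solutions starting from $a,a'$, we define the \emph{twisted second-order adjoint} by
\begin{equation}\label{Psharp}
P^\sharp(t)(a,a'):=M_T^\sharp(y(T),y'(T))+\int_t^TM^\sharp(s)(y(s),y'(s))\,ds .
\end{equation}

\begin{thm}\label{twist}
If the linear data admit twists, then
\begin{equation}\label{limit}
\lim_{\eps\downarrow0}P(t+\eps)[a\gamma_{t,\eps}]=P^\sharp(t)[a]\qquad\text{for all }t<T,\ a\in L^p_t .
\end{equation}
In particular, if the data \eqref{data} admit twists, then Theorem \ref{MP} holds with
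\begin{equation}\label{twmax}
\Lambda^\lambda(t,v)=\delta\HH(t,v)+\tfrac12P^\sharp(t)[\delta\sigma(t,v)].
\end{equation}
\end{thm}
\begin{proof}
Write $\gamma=\gamma_{t,\eps}$ and let $y$ solve \eqref{tweq}. The process $y\gamma$ is adapted on $[t+\eps,T]$. By Lemma \ref{basic}(b), on this interval
\[
d(y\gamma)=(A^\sharp y)\gamma\,ds+(B^\sharp y)\gamma\,dW .
\]
Thus $y^{t+\eps,a\gamma}-y\gamma$ solves \eqref{lin} on $[t+\eps,T]$ with initial value $(a-y(t+\eps))\gamma$ and inputs
\[
b=A(y\gamma)-(A^\sharp y)\gamma,\qquad w=B(y\gamma)-(B^\sharp y)\gamma .
\]
The initial value tends to $0$ in $L^p$. The inputs are uniformly bounded in $L^p$, and they tend to $0$ for almost every $s$ by Definition \ref{deftwist}. By \eqref{linest}, $\sup_s\|y^{t+\eps,a\gamma}(s)-y(s)\gamma\|_p\to0$. Consequently
\[
P(t+\eps)[a\gamma]=M_T[y(T)\gamma]+\int_{t+\eps}^TM(s)[y(s)\gamma]\,ds+o(1).
\]
Dominated convergence gives \eqref{limit}.
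\end{proof}

A \emph{monomial} with coefficients $a,b\in\Cl$ is one of the five operators in the first row of the following table.

\begin{lem}\label{table}
Monomials admit the following twists:
\[
\begin{array}{c|c|c|c|c|c}
Ky&ayb&ay^*b&a\Upsilon(y)b&a\Upsilon(y^*)b&\langle b,y\rangle a\\ \hline
K^\sharp y&ay\Upsilon(b)&a\Upsilon(y^*b)&-a\Upsilon(yb)&-ay^*\Upsilon(b)&0
\end{array}
\]
If $p\ge4$, $\eta\in L^2$ and $K,K'$ are monomials, then the form $\langle\eta,(Ky)(K'z)\rangle$ has the twist $\langle\eta,(K^\sharp y)\Upsilon({K'}^\sharp z)\rangle$.
\end{lem}
\begin{proof}
Since $\Upsilon\gamma=-\gamma$, the five values of $K(y\gamma)\gamma$ are
\[
ay(\gamma b\gamma),\quad a(\gamma y^*b\gamma),\quad-a\Upsilon(y)(\gamma b\gamma),\quad-a(\gamma\Upsilon(y^*)b\gamma),\quad\langle b,y\gamma\rangle a\gamma .
\]
Now apply Lemma \ref{basic}(a). For the form, write
\[
K(y\gamma)\,K'(z\gamma)=\{K(y\gamma)\gamma\}\cdot\gamma\{K'(z\gamma)\gamma\}\gamma .
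\]
The two factors converge in $L^p$ to $K^\sharp y$ and $\Upsilon({K'}^\sharp z)$, so the product converges in $L^2$.
\end{proof}

\begin{rem}
If $A^\sharp=A$, $B^\sharp=-B$, $M^\sharp=M$ and $M_T^\sharp=M_T$, then $P^\sharp=P$, and Theorem \ref{twist} proves \eqref{old}. For every $p\ge2$ this happens, for instance, when $D_x$ and $G_x$ are left multiplications independent of $x$, $F_x=0$, and the Hessians of the costs and constraints have the form $\langle ay,z\rangle$ with $a\in\Cl$.

The last column of the table shows that mean-field terms drop out of the twisted equation. This agrees with the classical observation of Buckdahn, Djehiche and Li \cite{BDL}.
\end{rem}

\section{Systems of Functional Calculus Type}

The map $x\mapsto\sin(\re x)$ is not Fr\'echet differentiable from $L^p$ to $L^p$. Its derivative at $0$ would be $y\mapsto\re y$, but $\sin(\pi e)=0$ for projections $e$, and these can have arbitrarily small positive trace. The choice $q<p$ in Assumption \ref{A} accommodates such maps.

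An \emph{affine expression} is a map $X(x)=c+\sum_iK_ix$ with $c\in L^p$ and finitely many monomials $K_i$. A \emph{product} is a map
\[
\Pi(x)=a_0\,f_1(\re X_1(x))\,a_1\cdots f_n(\re X_n(x))\,a_n,\qquad n\ge0,
\]
where the $X_j$ are affine expressions, $a_j\in\Cl$, and
\[
f_j(s)=\int_{\mathbb R}e^{is\zeta}\mu_j(d\zeta),\qquad\int_{\mathbb R}(1+\zeta^2)\,|\mu_j|(d\zeta)<\infty ,
\]
for complex measures $\mu_j$. Schwartz functions and trigonometric polynomials are examples of such $f_j$.

\begin{defn}\label{deffc}
The system is of \emph{functional calculus type} if $p>4$ and the following hold.
\begin{enumerate}
\item[(i)] $D,F,G$ are finite sums of affine expressions and products.
\item[(ii)] $L,h,g_i$ are finite sums of terms $\re m(\Pi(x))$ and $\langle X(x),\widetilde X(x)\rangle$.
\item[(iii)] The shapes of these formulas and the functions $f_j$ are fixed. In $D,F,G,L$ the coefficients may be Borel $L^p$-valued functions of $(t,u)$ that lie in $L^p_t$ when $u\in U_t$. For $u$ in bounded sets, the constant terms $c$ are uniformly bounded in $L^p$, and the other coefficients are uniformly bounded in operator norm.
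\end{enumerate}
\end{defn}

An example is
\[
dx=\big(i[W(t),x]+\sin(\re(x+u))\big)dt+\big(u+\cos(\re x)\big)dW,
\]
with $L=\|x\|_2^2+\|u\|_2^2$ and $h=m(\cos(\re x))$.

\begin{prop}\label{fc}
A system of functional calculus type satisfies Assumption \ref{A} with $q=2$ and $r=4$. For every $\bar u\in\UU$ and every $\lambda$, the operators $A(s),B(s)$ and the forms $M(s),M_T$ in \eqref{data} can be written, respectively, as
\begin{equation}\label{rep}
y\mapsto\int K_{s,\omega}y\,\nu(d\omega),\qquad
(y,z)\mapsto\int\big\langle\eta_{s,\omega},(K_{s,\omega}y)(K'_{s,\omega}z)\big\rangle\,\nu(d\omega).
\end{equation}
Here $\nu$ is a finite measure, and $K_{s,\omega},K'_{s,\omega}$ are monomials whose coefficients lie in $\Cl_s$ and are uniformly bounded in operator norm. Moreover $\|\eta_{s,\omega}\|_2\le C\kappa(s)$, with a constant bound in the case of $M_T$, and all these objects are measurable in $(s,\omega)$. Linear data of the form \eqref{rep} admit twists.
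\end{prop}
\begin{proof}
We use the following consequence of H\"older's inequality and of the density of $\Cl$ in $L^k$. On subsets of $\Cl$ that are bounded in operator norm, all the norms $\|\cdot\|_k$ with $k<\infty$ define the same topology, and $(a,b)\mapsto ayb\in L^k$ is continuous in this topology for each $y\in L^k$.

Monomials are bounded on every $L^k$. If $K$ is a monomial and $a,b\in\Cl$, then so are $y\mapsto a(Ky)b$ and $y\mapsto(Ky)^*$. Since $\langle Ky,K'z\rangle=\langle1,(Ky)^*K'z\rangle$, the affine and quadratic terms have all the required properties. It remains to treat products.

A product is the integral, against $\mu_1\otimes\dots\otimes\mu_n$, of the \emph{words}
\[
\alpha(x)=a_0e^{i\zeta_1\re X_1(x)}a_1\cdots e^{i\zeta_n\re X_n(x)}a_n .
\]
For self-adjoint $Y,Z\in L^p$ we have Duhamel's formula
\[
e^{iY}-e^{iZ}=i\int_0^1e^{i\theta Y}(Y-Z)e^{i(1-\theta)Z}d\theta ,
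\]
which follows from the bounded case by spectral truncation. Let $Y_j$ be the linear part of $\re X_j$, a finite sum of monomials. Changing one factor at a time gives
\begin{equation}\label{duh}
\alpha(x+y)-\alpha(x)=\sum_ji\zeta_j\int_0^1\alpha_{j,\theta}(x+y)\,(Y_jy)\,\beta_{j,\theta}(x)\,d\theta .
\end{equation}
Here $\alpha_{j,\theta}$ and $\beta_{j,\theta}$ are the words obtained by cutting the $j$th exponential into factors with frequencies $\theta\zeta_j$ and $(1-\theta)\zeta_j$.

Thus every word is Lipschitz in $L^p$ with constant $C|\zeta|$. Being bounded in operator norm, it is also continuous from $L^p$ to $L^k$, where $1/k=1/4-1/p>0$. H\"older's inequality in \eqref{duh} now shows that $\alpha:L^p\to L^4$ is of class $C^1$, with
\[
\alpha_x(x)y=\sum_ji\zeta_j\int_0^1\alpha_{j,\theta}(x)(Y_jy)\beta_{j,\theta}(x)\,d\theta .
\]
The same applies to $\alpha_{j,\theta}$ and $\beta_{j,\theta}$. If $\Delta$ denotes the increment from $x$ to $x+z$, then
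\[
\|\Delta\alpha_{j,\theta}\,(Y_jy)\,\Delta\beta_{j,\theta}\|_2\le C\|\Delta\alpha_{j,\theta}\|_4\|y\|_p\|\Delta\beta_{j,\theta}\|_k=o(\|z\|_p)\|y\|_p .
\]
Hence $\alpha_x:L^p\to\mathcal L(L^p;L^2)$ can be differentiated by the Leibniz rule. H\"older's inequality with the same exponents $4,p,k$ shows that the derivative is continuous.

We have shown that $\alpha_x$ is an integral of monomials with total weight at most $C|\zeta|$. Likewise $\alpha_{xx}(y,z)$ is an integral of terms $(Ky)(K'z)$ and $(Kz)(K'y)$ with total weight at most $C|\zeta|^2$. The coefficients of these monomials are uniformly bounded in operator norm, and they are continuous functions of $x$ with values in $L^2$. Integrating in $\zeta$ and using dominated convergence, we obtain (A1)--(A3). The adjoint of a monomial is a monomial, so the first paragraph gives (A4).

To obtain \eqref{rep}, pair the second derivatives with $\phi(s)$, $\Phi(s)$, $\Upsilon\Phi(s)$ or a scalar, and note that $\langle\eta,(Kz)(K'y)\rangle=\langle\eta^*,(K'y)^*(Kz)^*\rangle$. Also, $\Upsilon\circ K$ is a monomial whenever $K$ is. The last assertion follows from Lemma \ref{table} and dominated convergence.
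\end{proof}

\begin{thm}\label{complete}
Let the system be of functional calculus type, and let $\bar u\in\UU$. Then $\Lambda^\lambda$ is given by \eqref{twmax} for every $\lambda$, and the following hold.
\begin{enumerate}
\item[(i)] If $\bar u$ solves Problem (QOC), there is $\lambda$ satisfying \eqref{trans} such that, for every $u\in\UU$,
\[
\delta\HH(t,u(t))+\tfrac12P^\sharp(t)[\delta\sigma(t,u(t))]\le0\qquad\text{for a.e. }t .
\]
\item[(ii)] For every $\lambda$ and $R$, uniformly for $u\in\UU_R$, as $d(u,\bar u)\to0$,
\begin{equation}\label{full}
\JJ^\lambda(u)-\JJ^\lambda(\bar u)=-\int_0^T\Big\{\delta\HH(t,u(t))+\frac12P^\sharp(t)[\delta\sigma(t,u(t))]\Big\}dt+o(d(u,\bar u)).
\end{equation}
\item[(iii)] Let $N=0$ and $\lambda=1$. The inequality in (i) holds for every $u\in\UU$ if and only if, for every $R$, we have $\JJ(u)\ge\JJ(\bar u)-o(d(u,\bar u))$ uniformly for $u\in\UU_R$.
\end{enumerate}
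\end{thm}
\begin{proof}
Formula \eqref{twmax} and part (i) follow from Proposition \ref{fc} and Theorems \ref{MP} and \ref{twist}. In (iii), the ``only if'' part follows from (ii), and the ``if'' part from \eqref{spike}. By \eqref{exp}, part (ii) reduces to the estimate
\begin{equation}\label{diag}
\Big|\QQ[w]-\int_0^TP^\sharp(t)[w(t)]\,dt\Big|\le o(1)\int_0^T\|w\|_p^2\,dt\qquad(|E|\to0),
\end{equation}
uniformly over Borel sets $E$ and bounded measurable adapted $w$ that vanish outside $E$. We prove it in two steps.

\textbf{Step 1.} In \eqref{rep}, replace $\eta_{s,\omega}$ and all coefficients of all monomials by their images under $\EE_{E^c}$. In addition, multiply the resulting operator $B(s)$ by $\chi_{E^c}(s)$. This yields linear data $(A_E,B_E,M_E,M_{T,E})$. They again have the form \eqref{rep}, with the same bounds, so they admit twists.

By Lemma \ref{basic}(d) and H\"older's inequality, as $|E|\to0$ each modified monomial converges to the original one in $\mathcal L(L^p;L^4)$; here we use $p>4$. Also $\EE_{E^c}\eta_{s,\omega}\to\eta_{s,\omega}$ in $L^2$. By dominated convergence, Lemma \ref{stab} applies along every sequence of sets with $|E|\to0$. In view of \eqref{limit},
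\begin{equation}\label{close}
\|\QQ_E-\QQ\|\to0,\qquad\sup_{t<T}\ \sup_{a\in L^p_t,\ \|a\|_p\le1}\big|P_E^\sharp(t)[a]-P^\sharp(t)[a]\big|\to0 .
\end{equation}

\textbf{Step 2.} We claim that, if $w$ vanishes outside $E$, then
\begin{equation}\label{exactdiag}
\QQ_E[w]=\int_0^TP_E^\sharp(t)[w(t)]\,dt .
\end{equation}
Fix $t<t+\eps\le T$ and put $I:=[0,t]\cup E^c$. Let $z_1,z_2$ solve the modified equation \eqref{lin} on $[0,T]$ with $a=0$, $b=0$ and inputs $w_1:=\chi_{[0,t]}w$ and $w_2:=\chi_{(t,t+\eps]}w$.

The modified monomials have coefficients in $\Cl(I)$, so they commute with $\EE_I$. Moreover $\chi_IB_E=B_E$. By Lemma \ref{basic}(c), $\EE_Iz_j$ solves the modified equation with input $\chi_I\EE_Iw_j$. For $j=1$ this input is $w_1$, because $w$ is adapted. For $j=2$ it is $0$, because $w_2$ vanishes on $I$. By uniqueness,
\[
\EE_Iz_1=z_1,\qquad\EE_Iz_2=0 .
\]
For modified $\eta,K,K'$, the elements $\eta$, $Kz_1$ and $K'z_1$ are therefore fixed by $\EE_I$, while $\EE_I$ annihilates $Kz_2$ and $K'z_2$. Since $m$ is a trace,
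\[
\langle\eta,(Kz_1)(K'z_2)\rangle=\langle\eta,(Kz_2)(K'z_1)\rangle=0 .
\]
Thus $\QQ_E(w_1,w_2)=\QQ_E(w_2,w_1)=0$. Consequently $\psi(t):=\QQ_E[\chi_{[0,t]}w]$ satisfies
\[
\psi(t+\eps)-\psi(t)=\QQ_E[\chi_{(t,t+\eps]}w].
\]
The right side is bounded by $C\eps$, so $\psi$ is Lipschitz. Lemma \ref{local} and Theorem \ref{twist}, applied to the modified data, give $\psi'(t)=P_E^\sharp(t)[w(t)]$ for almost every $t$. Since $\psi(0)=0$, this proves \eqref{exactdiag}.

Finally, \eqref{close} and \eqref{exactdiag} imply \eqref{diag}.
\end{proof}

\section{Examples}

In all three examples $T=1$, $N=0$, $x_0=0$, $D=G=0$, the controls are scalar, and $F$ does not depend on $x$. Thus $A=B=0$ and $M=0$, and $P(t)$ is the restriction of $-h_{xx}$ to $L^p_t$.

\begin{exa}[Failure of \eqref{old} for every $p\ge2$]\label{ex1}
Let $U=\mathbb C1$ and
\[
F=\sin(\re u),\qquad L=-\tfrac14\sin^2(\re u),\qquad h(x)=\big(1+\|x-m(x)1\|_2^2\big)^{1/2}.
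\]
These data satisfy \cite[Assumption 3.1]{WW1}. Put $\varrho:=\int_0^1\sin^2(\re u)\,dt\in[0,1]$. Then $\JJ(u)=\sqrt{1+\varrho}-\varrho/4\ge1$, so the continuous control $\bar u=0$ is optimal.

We have $\bar x=0$ and $\phi=\Phi=0$. The constant adapted pair $P(t)y=m(y)1-y$, $Q=0$ solves the second-order adjoint equation of \cite{WW1}. Since $P(t)1=0$, the left side of \eqref{old} equals $\frac14\sin^2(\re v)$, which is positive at $v=\pi/2$. Hence \cite[Theorem 3.3]{WW1} does not hold as stated.

On the other hand $P(t+\eps)[\gamma_{t,\eps}]=-1$. So $\Lambda^1(t,v)=-\frac14\sin^2(\re v)\le0$, as Theorem \ref{MP} asserts.
\end{exa}

\begin{exa}[The effect of parity]
The twist is needed even when there is no mean-field term. Let $p>4$, $U=\mathbb C1$, $F=\cos(\re u)$, $L=0$ and $h(x)=m(f(\re x))$. Here $f\in C_c^\infty(\mathbb R)$ is real, with $f(s)=-s^4/4$ for $|s|\le2$. By \eqref{CAR},
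\[
\JJ(u)=-\frac14\Big(\int_0^1\cos^2(\re u)\,dt\Big)^2,
\]
so $\bar u=0$ is optimal and $\bar x=W$. Since $h_x=f'(W(1))=-W(1)$, we have $\phi=W$ and $\Phi=1$. For small real $s$,
\[
h(W(1)+s)=-\tfrac14(1+6s^2+s^4),\qquad h(W(1)+s\gamma_{t,\eps})=-\tfrac14(1+2s\sqrt\eps+s^2)^2 .
\]
Therefore $P(t)[1]=3$, whereas $P^\sharp(t)[1]=1$.

Put $c:=\cos(\re v)$. The left side of \eqref{old} is $(c-1)+\frac32(c-1)^2$, which equals $4$ at $v=\pi$. The twisted expression is $(c-1)+\frac12(c-1)^2=\frac12(c^2-1)\le0$. It vanishes at $v=\pi$, where a spike indeed leaves the cost unchanged.
\end{exa}

\begin{exa}[The upper limit need not be a limit]\label{ex3}
Let $q=r=p\ge2$, $U=\{0,1\}$, $F=u$ and $L=u^2/2$. For $x\in L^p$ let $x_1\in L^2(0,1)\subset L^2(\mathbb R)$ be the one-particle component of $x\Omega$. Using the unitary Fourier transform, put
\[
h(x):=\frac12\int_{\mathbb R}\cos(\vartheta\log|\zeta|)\,|\widehat{x_1}(\zeta)|^2d\zeta,\qquad
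c_\vartheta:=\int_{\mathbb R}|\zeta|^{i\vartheta}|\widehat{\chi_{[0,1]}}(\zeta)|^2d\zeta .
\]
Since $c_\vartheta\to1$ as $\vartheta\to0$, we can fix $\vartheta>0$ with $c_\vartheta\ne0$. Assumption \ref{A} holds, and $\bar u=0$ is optimal by Plancherel's theorem. By scaling,
\[
\eps^{-1}\JJ(\chi_{[t,t+\eps]})=\tfrac12+\tfrac12\re\big(c_\vartheta\,\eps^{-i\vartheta}\big).
\]
For no $t<1$ does this converge as $\eps\downarrow0$. Thus, under Assumption \ref{A} alone, no choice of a second-order adjoint yields an expansion of the form \eqref{full}, and the upper limit in \eqref{Lambda} cannot be replaced by a limit.
\end{exa}

\end{document}
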